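# A guaranteed error machine for every VC class, with asymptotically sharp sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** The Guaranteed Error Machine of Campi (2010) owes its non-conservative guarantee to being determined by $k$ of the $N$ training examples. We obtain a guarantee of almost the same strength for every class of VC dimension $d$, without compression. Our algorithm is randomized. It returns an ordinary binary classifier unless the data contradict the class, in which case it returns *unknown*. For every data distribution, and for a chosen $\epsilon\ge k/N$, the error exceeds $\epsilon$ with probability at most $(eN\epsilon/k)^ke^{-N\epsilon}$. Here $k=d$ on countable domains, and $k=d+2$ for measurable classes on $\mathbb R^p$. Hence $\lceil(k+\sqrt{2k\ln(1/\delta)}+\ln(1/\delta))/\epsilon\rceil$ examples suffice for realizable PAC learning. For $d\ge2$, in the limit $\epsilon\to0$ with $N\epsilon$ fixed, no algorithm improves our failure probability by more than a factor $8\sqrt d$ on the hardest class over a countable domain. This determines the worst-case sample complexity up to a factor that tends to one when $\epsilon\to0$ and then $d+\ln(1/\delta)\to\infty$, with $\delta<1/2$. We also show that the $Beta(d,N+1-d)$ law gives the exact limiting minimax exponential moments of the error of randomized classifiers, whereas for $d\ge2$ its tail cannot be attained.

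**Keywords** Guaranteed generalization error · PAC learning · VC dimension · Leave-one-out · Minimax lower bounds

## 1 Introduction

### 1.1 Preliminaries and notations

The instance space $X$ is either countable or $\mathbb R^p$. A *data generation mechanism* is a probability $P$ on $X\times\{0,1\}$, and the examples $z_i=(x_i,y_i)$, $i=1,\dots,N$, are drawn independently from $P$. A classifier $\hat y$ takes the values $0$, $1$ or *unknown*. Its probability of error is
$$PE(\hat y)=P\{(x,y):\hat y(x)=1-y\}.$$
An algorithm turns the examples into a classifier $\hat y_N$ and may toss coins in doing so. The symbols $\mathbb P$ and $\mathbb E$ refer to both the examples and these coins. A *randomized classifier* also tosses coins at each prediction, and its $PE$ is averaged over them. Classifiers are not randomized unless we say so.

Let $H$ be a class of functions $X\to\{0,1\}$. It *shatters* a finite set if it realizes all labelings of that set. Its *VC dimension* is the largest size of a shattered set, and throughout this is at most $d$, where $d\ge1$. A set of examples is *consistent* if some $h\in H$ agrees with all of them. A mechanism is *realizable* if $PE(h)=0$ for some $h\in H$.

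When $X=\mathbb R^p$ we assume that $H$ is *measurable*: its members are Borel, and for each $n$ the consistent $n$-tuples of examples form a universally measurable set.

### 1.2 The Beta law and the VC dimension

Campi (2010) constructs a machine that is determined by $k$ active examples. He proves that its error is dominated by a Beta variable with first parameter $k$, and that an ideal version has exactly this law. Apart from one initial example, the law is $Beta(k,N+1-k)$. Its tail at $\epsilon$ is
$$\sum_{i<k}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\ \longrightarrow\ e^{-u}\sum_{i<k}\frac{u^i}{i!}\qquad(N\to\infty,\ N\epsilon\to u).\tag{1}$$
This guarantee wastes no data, but it is tied to a special construction.

VC theory covers every learnable class and gives a sample complexity of order $(d+\ln(1/\delta))/\epsilon$. Its upper and lower bounds, however, differ by constant factors. At a given $N$, the corresponding failure probabilities differ by a factor exponential in $N\epsilon$.

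We ask whether this loss is necessary. Does every class of VC dimension $d$ admit a guarantee like (1) with $k=d$? One cannot simply find $d$ active examples: some classes force every stable compression scheme to retain $\Omega(d^2)$ of them (arXiv:2612.23478).

### 1.3 The sweeping machine

Our algorithm splits the examples into early and late ones and sweeps the instance space in a random order. It labels each instance using the early examples and those late examples that the sweep has already passed. If a late example is misclassified, it starts again.

Two facts govern this procedure. First, the late examples test the classifier as rigorously as an independent test set would, although they also train it. Second, the test is passed with probability at least that of $k$ prescribed examples all being early. The machine therefore behaves as though it had $k$ active examples, even when no such examples exist.

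Theorem 1 gives the resulting guarantee, which holds for every mechanism. Theorem 2 shows that, with randomized classifiers and realizable data, a Beta moment is attained with no loss. Theorem 3 gives asymptotic lower bounds for all algorithms. They show that Theorem 2 is exact in the limit and that, for $d\ge2$, the tail bound of Theorem 1 with $k=d$ is within a factor $8\sqrt d$ of the best possible. They also show that (1) itself is unattainable with $k=d\ge2$.

### 1.4 Bibliographical notes

The classical sample complexity bounds are due to Blumer et al. (1989) and Ehrenfeucht et al. (1989). Hanneke (2016) found the optimal order; see Larsen (2023) for bagging and Mathiasen et al. (2026) for the agnostic case. For the *expected* error the constant is known. The one-inclusion rule of Haussler et al. (1994) achieves $d/(N+1)$, which is asymptotically optimal (Li et al. 2001).

That rule can have poor tails (Aden-Ali et al. 2023a). Aden-Ali et al. (2023b) repair it by aggregating over initial segments of the sample, and theirs is the closest earlier work. A recent explicit form of their bound for the averaged predictor is $6.33(d+\ln(2/\delta))/N$ (Jiang 2026). We borrow their idea of reading the sample both forwards and backwards. They bound the number of mistakes along one ordering, whereas we condition the ordering on producing no mistakes. The sweep then avoids the factor two lost by a majority vote.

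Beta laws for convex programs are due to Campi and Garatti (2008). Bounds for stable compression schemes appear in Bousquet et al. (2020), Hanneke and Kontorovich (2021), and Campi and Garatti (2023). The first of these three papers trains on a subsample containing the active examples and tests on the rest. That argument, like the set-pair inequality of Tuza (1987), is a precursor of ours.

Lemma 1 is a relative of the sequentially determined blocks of Fraser (1951) and Kemperman (1956). Our lower bound uses the share structure of Ito et al. (1987) and a familiar parity construction from Turán theory.

## 2 The sweeping algorithm

We use the following result of Haussler et al. (1994). *If a subset of $\{0,1\}^n$ has VC dimension at most $d$, the cube edges between its points can be oriented so that every out-degree is at most $d$.*

Fix such an orientation for each such subset. Given a finite consistent set $S$ of examples and an instance $x$, list the distinct instances involved in a fixed order (lexicographic in $\mathbb R^p$), and consider their labelings by $H$. Either one or two of these labelings agree with $S$. Let $A(S,x)$ be the label of $x$ in the only one, or in the head of the edge joining the two. For inconsistent $S$, put $A(S,x)=0$.

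This *one-inclusion rule* is universally measurable. For every finite consistent set $T$ it satisfies:

**(A1)** $A(T,x)=y$ for all $(x,y)\in T$;

**(A2)** $A(T\setminus\{(x,y)\},x)\ne y$ for at most $d$ examples $(x,y)\in T$.

Let $k=d$ if $X$ is countable and $k=d+2$ if $X=\mathbb R^p$. The algorithm has one tunable integer $r$, with $0\le r\le N-k$.

**THE SWEEPING ALGORITHM**

0. If the sample is inconsistent, return the classifier that is *unknown* everywhere.
1. Choose $r$ of the $N$ indices uniformly at random and call them *late*. The others are *early*.
2. Divide $X$ into cells. If $X$ is countable, the cells are its points. If $X=\mathbb R^p$, they are the half-open dyadic cubes of side $2^{-s}$, where $s\ge0$ is the least integer that puts distinct early instances in distinct cubes. Give the cells independent uniform times in $[0,1]$, and let $t(x)$ be the time of the cell of $x$.
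3. Define $\hat y(x)=A(S_x,x)$, where
$$S_x=\{z_i:i\text{ early}\}\cup\{z_i:i\text{ late},\ t(x_i)<t(x)\}.$$
4. If $\hat y(x_i)=y_i$ for every late $i$, return $\hat y_N=\hat y$. Otherwise go to point 1, with fresh coins.

One pass through points 1–4 is a *trial*, and the trial is *accepted* if it returns a classifier. The times are fixed during training, so the output is an ordinary function of $x$.

**Theorem 1** *The sweeping algorithm terminates with probability one. For every mechanism $P$, realizable or not, and every $\epsilon\in(0,1)$,*
$$\mathbb P\{PE(\hat y_N)>\epsilon\}\le\frac{\binom Nk}{\binom{N-r}k}(1-\epsilon)^r.\tag{2}$$
*If $N\epsilon\ge k$ and $r=N-\lfloor k/\epsilon\rfloor$, then*
$$\mathbb P\{PE(\hat y_N)>\epsilon\}\le e^{-N\,\mathrm{kl}(k/N,\epsilon)}\le\Big(\frac{eN\epsilon}k\Big)^ke^{-N\epsilon},\tag{3}$$
*where $\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.*

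If a randomized classifier is acceptable, no cells are needed. The next algorithm is for consistent samples and $1\le r\le N-d$.

**THE AVERAGING ALGORITHM**

1. Renumber the examples by a uniformly random permutation, and put $\hat y^{(n)}=A(\{z_1,\dots,z_n\},\cdot)$.
2. If $\hat y^{(n)}(x_{n+1})\neq y_{n+1}$ for some $n\in\{N-r,\dots,N-1\}$, go to point 1.
3. Return the randomized classifier that, at each prediction, uses $\hat y^{(n)}$ with $n$ uniform in $\{N-r,\dots,N-1\}$.

**Theorem 2** *On either kind of domain and for every realizable $P$, the averaging algorithm terminates with probability one, and*
$$\mathbb E\big[(1-PE(\hat y_N))^{-r}\big]\le\frac{\binom Nd}{\binom{N-r}d}=\mathbb E\big[(1-B)^{-r}\big],\qquad B\sim Beta(d,N+1-d).\tag{4}$$
*In particular, for $\lambda\in(0,1)$ and $r=\lceil\lambda N\rceil$,*
$$\limsup_{N\to\infty}\ \sup_{P\text{ realizable}}\mathbb E\,e^{\lambda N\,PE(\hat y_N)}\le(1-\lambda)^{-d}.$$

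To state the converse, let $c_d=1/2$ for even $d$ and $c_d=1/2-2^{-d}$ for odd $d$, and define
$$\Lambda_d(u)=e^{-u}\Big(\sum_{i<d}\frac{u^i}{i!}+c_d\frac{u^d}{d!}\Big).$$

**Theorem 3** *For every $d\ge1$ there is a class of VC dimension at most $d$, on a countable domain, with the following property. Consider any algorithms that return $\{0,1\}$-valued classifiers, possibly randomized, on consistent samples. Take suprema over realizable $P$.*

(a) *Along any sequence with $N\to\infty$ and $N\epsilon\to u\in(0,\infty)$,*
$$\liminf\ \sup_P\mathbb P\{PE(\hat y_N)>\epsilon\}\ge\Lambda_d(u).$$

(b) *For every $\lambda\in(0,1)$,*
$$\liminf_{N\to\infty}\ \sup_P\mathbb E\,e^{\lambda N\,PE(\hat y_N)}\ge(1-\lambda)^{-d}.$$

Theorems 1 and 2 are proved in Sect. 4, and Theorem 3 in Sect. 5. We first discuss their consequences.

## 3 Use and interpretation of the results

(i) *Training and testing on the same data.* The middle term in (3) is the Chernoff bound for the event that a fixed classifier of error $\epsilon$ makes at most $k$ mistakes on $N$ independent examples. Learning the whole class thus costs as much as $k$ mistakes in such a test. The user need not believe that the class is correct, since the guarantee holds for all $P$.

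(ii) *Sharpness of the tail.* Put $I(u)=u-d-d\ln(u/d)$ for $u\ge d$. With $k=d$, the last term in (3) is $e^{-I(N\epsilon)}$. For $d\ge2$ we have $c_d\ge3/8$, and $d!\le e\sqrt d\,(d/e)^d$ gives
$$\Lambda_d(u)>\frac{e^{-I(u)}}{8\sqrt d}\qquad(u\ge d).\tag{5}$$
The upper and lower bounds therefore agree within a factor $8\sqrt d$, however large $u$ is.

(iii) *The sample complexity.* Let $N^*(d,\epsilon,\delta)$ be the least $N$ with the following property. Every class of VC dimension at most $d$ on a countable domain has an algorithm that, for each realizable $P$, returns a binary classifier with $\mathbb P\{PE(\hat y_N)>\epsilon\}\le\delta$.

**Corollary 1** *Let $\epsilon,\delta\in(0,1)$ and $L=\ln(1/\delta)$, and let $u^*\ge d$ solve $I(u^*)=L$. Then*
$$N^*(d,\epsilon,\delta)\le\Big\lceil\frac{u^*}\epsilon\Big\rceil\le\Big\lceil\frac{d+\sqrt{2dL}+L}\epsilon\Big\rceil.\tag{6}$$
*The same sample sizes, with $d+2$ in place of $d$, suffice for measurable classes on $\mathbb R^p$. If $d\ge2$ and $\delta<1/2$, then, with $\ell=\ln(8\sqrt d)$,*
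$$\liminf_{\epsilon\to0}\ \epsilon N^*(d,\epsilon,\delta)\ge u^*-\sqrt{2d\ell}-\ell-1.\tag{7}$$

*Proof* Since $I$ is increasing, (3) gives the first inequality in (6) and its version for $\mathbb R^p$. Applying $\ln(1+a+a^2/2)\le a$ with $a=\sqrt{2b/d}$ gives
$$I\big(d+\sqrt{2db}+b\big)\ge b\qquad(b\ge0),\tag{8}$$
and the second inequality follows.

Let $v$ be the left side of (7). Surplus examples can be discarded, so Theorem 3(a) shows that $\Lambda_d(u)>\delta$ implies $v\ge u$.

Suppose $L>\ell$, and choose $u\ge d$ with $I(u)=L-\ell$. By (5), $v\ge u$. The function $a\mapsto I(d+a)$ is convex and vanishes at zero, so it is superadditive. With (8), this gives $u^*\le u+\sqrt{2d\ell}+\ell$.

Suppose $L\le\ell$. Then $u^*\le d+\sqrt{2d\ell}+\ell$ by (8). A Poisson variable with integer mean has that mean as a median, so $\Lambda_d(d-1)\ge1/2>\delta$ and $v\ge d-1$. □

The gap between $u^*$ and (7) is $O(\sqrt{d\ln d})$, uniformly in $\delta$, while $u^*\ge d+L$. Their ratio therefore tends to one as $d+L\to\infty$. For fixed $d\ge2$ and $\delta\to0$, the lower and upper limits of $\epsilon N^*$ as $\epsilon\to0$ are both
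$$\ln(1/\delta)+d\ln\ln(1/\delta)+O_d(1).$$

As an illustration, take $d=100$ and $\delta=10^{-6}$. Corollary 1 asks for about $162/\epsilon$ examples, and the bound quoted in Sect. 1.4 asks for about $725/\epsilon$. By Theorem 3(a), about $155/\epsilon$ are necessary as $\epsilon\to0$.

(iv) *The status of the Beta law.* By Theorems 2 and 3(b), the limiting minimax exponential moment over randomized classifiers, for the hardest class, is exactly $(1-\lambda)^{-d}$. This is also the limit of $\mathbb E\,e^{\lambda NB}$.

Tails behave differently. For $d\ge2$, $\Lambda_d(u)$ exceeds the limit in (1) with $k=d$, by a ratio that is unbounded in $u$. No algorithm can therefore guarantee that Beta tail for all classes of VC dimension $d$ while answering on all consistent samples.

(v) *More general rules.* The proofs of Theorems 1 and 2 use only (A1), (A2), measurability, and the fact that subsets of consistent sets are consistent. They apply equally to multiclass or set-valued rules with at most $d$ leave-one-out errors on every such set.

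(vi) *Limitations.* We do not determine the exact minimax tail: the factor $8\sqrt d$ remains. The lower bounds are asymptotic and concern the hardest class of a given dimension. The classifiers need not belong to $H$, and we make no claim of computational efficiency.

## 4 Proof of Theorems 1 and 2

We begin with a result that does not mention classification. It says that points met along a sweep are a valid test set for a region built during that sweep.

**Lemma 1** *Let $(Z,P)$ be a probability space and $t:Z\to\mathbb R$ a measurable function. To each finite $U\subseteq Z$ associate a set $W(U)\subseteq Z$, jointly measurably. Suppose that whether $z\in W(U)$ depends only on $z$ and on $\{z'\in U:t(z')<t(z)\}$. If $U$ consists of $r$ independent draws from $P$, then*
$$\mathbb P\{U\cap W(U)=\emptyset\ \text{ and }\ P(W(U))>\epsilon\}\le(1-\epsilon)^r.$$

*Proof* Let $z_1,z_2,\dots$ be independent draws, with $U=\{z_1,\dots,z_r\}$. Fix $M>r$ and put $j=\lceil\epsilon M\rceil$. For an $r$-element set $J\subseteq\{1,\dots,M\}$, write $W_J=W(\{z_i:i\in J\})$. Call $J$ *good* if $z_i\notin W_J$ for all $i\in J$, and $z_i\in W_J$ for at least $j$ indices $i\le M$.

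Encode a good set as follows. Scan the indices $1,\dots,M$ by increasing $t(z_i)$, breaking ties by index. Skip $i$ if $z_i\in W_J$. Otherwise write $1$ if $i\in J$ and $0$ if $i\notin J$. The resulting word has $r$ ones and length at most $M-j$. Pad it with zeros to length $M-j$.

This encoding is injective. Let $J\ne J'$ be good, and let $i$ be the first scanned index on which they differ, say $i\in J\setminus J'$. By the hypothesis on $W$, the sets $W_J$ and $W_{J'}$ agree at every scanned point up to and including $z_i$. Since $z_i\notin W_J$, neither scan skips $i$. The two words therefore have a $1$ and a $0$ in the same position.

There are consequently at most $\binom{M-j}r$ good sets. All $r$-element sets are equally likely to be good, so
$$\mathbb P\{\{1,\dots,r\}\text{ is good}\}\le\binom{M-j}r\Big/\binom Mr\le(1-j/M)^r\le(1-\epsilon)^r.$$
On the event in the statement, the strong law of large numbers shows that almost surely $\{1,\dots,r\}$ is good for all large $M$. Fatou's lemma completes the proof. □

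The second lemma holds for each fixed sample. Some care is needed because examples may be repeated.

**Lemma 2** *For every consistent sample, a trial of the sweeping algorithm is accepted with probability at least $\omega:=\binom{N-r}k\big/\binom Nk$.*

*Proof* Call an index a *first index* if its example has not occurred at a smaller index. Let $K$ be the number of first indices. By consistency, their instances are distinct.

If $X=\mathbb R^p$ and $K\ge2$, let $\Pi$ be a pair of first indices whose instances require the largest $s$ to be separated. Otherwise let $\Pi=\emptyset$. In all cases $d+|\Pi|\le k$. Whenever all indices in $\Pi$ are early, distinct sample instances lie in distinct cells, and so their times are in uniformly random order.

By (A1), a late example that has an early copy is classified correctly. An example with no early copy has a late first index. Acceptance thus depends only on the late set and on the relative order of the times of the late first indices.

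We can represent both by one uniformly random ordering of the $N$ indices, in which the last $r$ are late. The acceptance probability is then at least the probability of the following event $E$: all indices in $\Pi$ are early, and $A(T_i,x_i)=y_i$ for every late first index $i$. Here $T_i$ consists of the early examples and the examples whose first index precedes $i$ in the ordering.

Condition on which non-first indices are early, and let $C$ be the set of examples they carry. This fixes the number $\rho$ of late first indices. By symmetry, the $K$ first indices are still in uniformly random order, and the last $\rho$ of them are late. Moreover,
$$T_i=C\cup\{z_j:j\text{ is a first index preceding }i\}.$$

Reveal the order of the first indices from the end. When a set $R$ of $n$ of them remains, call $i\in R$ *bad* if $i\in\Pi$ or
$$A\big(C\cup\{z_j:j\in R\setminus\{i\}\},x_i\big)\ne y_i.$$
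Put $T=C\cup\{z_j:j\in R\}$. If $z_i\in C$, this prediction is correct by (A1). Otherwise it is made from $T\setminus\{z_i\}$, and (A2) applies. At most $k$ indices of $R$ are therefore bad.

The next index revealed is uniform in $R$, and $E$ occurs if none of the first $\rho$ indices revealed is bad. With $k'=\min(k,K)$, the conditional probability of $E$ is at least
$$\prod_{n=K-\rho+1}^K(1-k'/n)_+.$$
This product is exactly the conditional probability that $k'$ prescribed first indices are all early. Removing the conditioning gives
$$\mathbb P(E)\ge\binom{N-r}{k'}\Big/\binom N{k'}\ge\omega.\qquad\square$$

*Proof of Theorem 1* Termination follows from Lemma 2.

Consider a single trial, run whether or not the sample is consistent, and let $\hat y$ be its classifier. Condition on the late set, the early examples and the times. The cells depend only on the early examples, so the late examples remain independent draws from $P$. The region $\{(x,y):\hat y(x)\ne y\}$, as a function of the late examples, satisfies the hypothesis of Lemma 1. Hence
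$$\mathbb P\{\text{the trial is accepted and }PE(\hat y)>\epsilon\}\le(1-\epsilon)^r.\tag{9}$$

On an inconsistent sample, the output of the algorithm has zero error. On a consistent sample, it has the law of one trial conditioned on acceptance. By Lemma 2, for every sample,
$$\mathbb P\{PE(\hat y_N)>\epsilon\mid\text{sample}\}\le\omega^{-1}\,\mathbb P\{\text{the trial is accepted and }PE(\hat y)>\epsilon\mid\text{sample}\}.$$
Taking expectations and using (9) proves (2).

For (3), put $f(a)=\ln(1-k/a)-\ln(1-\epsilon)$ for $a\ge k/\epsilon$. This function is nonnegative and increasing. With $N-r=\lfloor k/\epsilon\rfloor$, the right side of (2) equals
$$\exp\Big(-\sum_{n=\lfloor k/\epsilon\rfloor+1}^Nf(n)\Big)\le\exp\Big(-\int_{k/\epsilon}^Nf(a)\,da\Big)=e^{-N\,\mathrm{kl}(k/N,\epsilon)}.$$
The last equality holds because $a\,\mathrm{kl}(k/a,\epsilon)$ has derivative $f(a)$ and vanishes at $a=k/\epsilon$. Finally, $f(a)\ge\epsilon-k/a$, so the integral is at least $N\epsilon-k-k\ln(N\epsilon/k)$. □

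*Proof of Theorem 2* Fix a consistent sample and reveal the permutation from the end. When $n$ indices remain, at most $d$ of them are misclassified by the rule trained on the other $n-1$. This follows from (A1) for repeated examples and from (A2) for the rest. A permutation therefore passes point 2 with probability at least
$$\prod_{n=N-r+1}^N(1-d/n)=\binom{N-r}d\Big/\binom Nd.\tag{10}$$

Now let the sample be random and consider one permutation. The permuted examples are independent draws from $P$. Write $V_n=PE(\hat y^{(n)})$. Successive conditioning, with the convention $0/0=0$, gives
$$\mathbb E\prod_{n=N-r}^{N-1}\frac{\mathbf 1\{\hat y^{(n)}(x_{n+1})=y_{n+1}\}}{1-V_n}\le1.$$
The randomized classifier has error $\bar V=r^{-1}\sum_nV_n$. The arithmetic–geometric mean inequality gives $(1-\bar V)^r\ge\prod_n(1-V_n)$. Thus
$$\mathbb E\big[\mathbf 1\{\text{the permutation passes}\}(1-\bar V)^{-r}\big]\le1.$$

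Dividing by (10), as in the previous proof, yields the inequality in (4). The equality in (4) is the Beta integral. The last assertion follows from $e^{\lambda Nv}\le(1-v)^{-r}$ and $\binom Nd/\binom{N-r}d\to(1-\lambda)^{-d}$. □

## 5 Proof of Theorem 3

Both parts come from one construction. Write $[m]=\{1,\dots,m\}$. Let $\mathcal F$ be a family of subsets of $[m]$ that contains $[m]$ and has the following property.

**(P)** Every $(d+1)$-element set $J\subseteq[m]$ has an element $j$ such that each $F\in\mathcal F$ containing $J\setminus\{j\}$ also contains $j$.

For each $G\subseteq[m]$, fix a smallest member $F(G)$ of $\mathcal F$ containing $G$.

Given an integer $q\ge2$, a *code* is a vector $c=(c_F)_{F\in\mathcal F}$ with entries in $[q]$. Its $i$-th *share* is $c^{(i)}=(c_F)_{F\not\ni i}$. The domain consists of a dummy point and all pairs $(i,a)$, where $a$ is a possible $i$-th share. The function $h_c$ equals $1$ at the $m$ points $(i,c^{(i)})$ and $0$ elsewhere. Let $H(\mathcal F,q)$ be the class of all $h_c$.

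**Lemma 3** *The class $H(\mathcal F,q)$ has VC dimension at most $d$.*

*Fix $\theta>0$. For large $N$, give each non-dummy point probability $\theta/N$ and give the rest to the dummy point. Label the examples by $h_c$, with $c$ uniformly random. Let $G$ be the set of indices $i$ for which a positive example $(i,c^{(i)})$ is observed. Then, for any algorithms as in Theorem 3,*
$$\limsup_{N\to\infty}\mathbb P\big\{N\,PE(\hat y_N)<\theta(m-|F(G)|)\big\}\le e^{\theta m}/q.$$
*Moreover, $G$ converges in law to the set $G_\infty$ that contains each index independently with probability $1-e^{-\theta}$.*

*Proof* Suppose that $d+1$ points are shattered. They are all positive for some code $c$, so their indices form a $(d+1)$-element set $J$. Take $j$ from (P). Some code $c'$ makes all these points positive except the one with index $j$. Then $c_F\ne c'_F$ for some $F\not\ni j$. The two codes have the same $i$-th share for every $i\in J\setminus\{j\}$, so $F$ contains $J\setminus\{j\}$. This contradicts (P).

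Given the sample, $c$ is uniform among the codes that agree with it, and it is independent of the output of the algorithm. The sample determines $G$, and hence $F=F(G)$. Condition also on all coordinates of $c$ except $c_F$.

As $c_F$ ranges over $\gamma\in[q]$, the positive points with index in $F$ do not move. The other positive points form sets $D_\gamma$ of size $m-|F|$, and these sets are pairwise disjoint. No positive example has its index outside $F$. A value $\gamma$ therefore agrees with the sample exactly when no point of $D_\gamma$ was observed. Let $\Gamma$ be the set of these values, on which $c_F$ is conditionally uniform.

The targets given by two different values disagree on a set of probability $2\theta(m-|F|)/N$. The errors of a classifier against them, randomized or not, sum to at least this number. So $N\,PE(\hat y_N)<\theta(m-|F|)$ for at most one $\gamma$, and the probability in the statement is at most $\mathbb E[1/|\Gamma|]$.

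The domain is finite. In the limit $N\to\infty$, its non-dummy points are observed independently, each with probability $1-e^{-\theta}$. This proves the assertion about $G$.

In this limit, condition on $c$ and $G$. The true value $c_F$ lies in $\Gamma$. The other sets $D_\gamma$ are disjoint from each other and from the positive set of $h_c$. They are therefore missed independently, each with probability $\pi=e^{-\theta(m-|F|)}\ge e^{-\theta m}$. Hence $|\Gamma|-1$ is binomial with parameters $q-1$ and $\pi$, and the conditional mean of $1/|\Gamma|$ is
$$\frac{1-(1-\pi)^q}{q\pi}\le\frac{e^{\theta m}}q.\qquad\square$$

*Proof of Theorem 3* There are countably many classes $H(\mathcal F,q)$. Place them on disjoint domains, extend each function by zero, and take the union. The first paragraph of the last proof used only two labelings, both containing a $1$. The functions realizing them must belong to the same component, so the union has VC dimension at most $d$.

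A supremum over realizable $P$ is at least the average over $c$ in any one component. We may therefore let $N$, $q$ and $m$ tend to infinity, in this order.

(a) Let $m>d+1$ be even. Let $\mathcal B$ consist of all subsets of $[m]$ of size less than $d$, together with the $d$-element sets whose number of elements in $[m/2]$ is odd and less than $d$. Put $\mathcal F=\mathcal B\cup\{[m]\}$.

To verify (P), it suffices to find in each $(d+1)$-element set $J$ a $d$-element subset outside $\mathcal B$, since the only member of $\mathcal F$ containing that subset is $[m]$. If $J$ meets both halves of $[m]$, delete an element so as to leave an even number in $[m/2]$. If $J$ lies in one half, any deletion leaves $0$ or $d$ elements in $[m/2]$.

Take $\theta=u/(m-d-1)$. If $G\in\mathcal B$, then $\theta(m-|F(G)|)\ge\theta(m-d)>u$. Lemma 3 gives
$$\liminf\ \sup_P\mathbb P\{PE(\hat y_N)>\epsilon\}\ge\mathbb P\{G_\infty\in\mathcal B\}-e^{\theta m}/q.$$
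Let $q\to\infty$ and then $m\to\infty$. The numbers of elements of $G_\infty$ in the two halves converge to independent Poisson variables of mean $u/2$. Given that their sum is $d$, the first is odd and less than $d$ with probability $c_d$. Thus $\mathbb P\{G_\infty\in\mathcal B\}\to\Lambda_d(u)$.

(b) Let $\mathcal F$ consist of the sets $[a]\cup Q$, with $0\le a\le m$, $Q\subseteq[m]$ and $|Q|\le d-1$. Property (P) holds with $j=\min J$. Indeed, if $[a]\cup Q$ contains the other $d$ elements of $J$, then one of them is at most $a$.

Scan the indices from $m$ downwards. Let $D$ be the number inspected when the $d$-th element of $G_\infty$ is found, with $D=m$ if there is no such element. Then
$$m-|F(G_\infty)|\ge D-d.$$
Lemma 3 gives
$$\liminf_{N\to\infty}\ \sup_P\mathbb E\,e^{\lambda N\,PE(\hat y_N)}\ge\mathbb E\,e^{\lambda\theta(D-d)}-e^{(1+\lambda)\theta m}/q.$$

Take $\theta=m^{-1/2}$, and let $q\to\infty$ and then $m\to\infty$. The variable $D$ is a sum of $d$ independent geometric variables with success probability $1-e^{-\theta}$, truncated at $m$. Hence $\theta(D-d)$ converges in law to a sum of $d$ independent unit exponentials. By Fatou's lemma, the lower limit is at least $(1-\lambda)^{-d}$. □
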